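\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A sharp threshold for circulant Johnson-Lindenstrauss embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Johnson-Lindenstrauss (JL) embedding given by the first $k$ rows of a random $d\times d$ circulant matrix with random column signs. Using a multilevel Laplace transform argument, we prove a concentration inequality whose exceptional event does not depend on the embedded vector and whose explicit rate $R(\epsilon)$ is best possible for every distortion $\epsilon\in(0,\frac12)$. When $\log^4(\epsilon^{-1}\log n)\ll\log d\ll\log n$, we show that embedding $n$ points has a sharp threshold at $k=2\log n\log d/R(\epsilon)$, which is about $12.66\,\epsilon^{-2}\log n\log d$ for small $\epsilon$. The bounds extend to subgaussian generators, and the Bernoulli and Gaussian thresholds coincide.
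\end{abstract}

\section{Introduction}
The Johnson-Lindenstrauss lemma \cite{JL} says that for any points $x^1,\dots,x^n\in\RR^d$ there is a linear map $\Phi$ into dimension $k=O(\epsilon^{-2}\log n)$ such that
\begin{equation}\label{JL}
(1-\epsilon)\|x^i-x^j\|_2^2\le\|\Phi x^i-\Phi x^j\|_2^2\le(1+\epsilon)\|x^i-x^j\|_2^2,\qquad i,j=1,\dots,n.
\end{equation}
Among the simplest candidates for $\Phi$ that can be applied quickly is the circulant JL embedding
$$
\Phi=\frac1{\sqrt k}M_{a,k}D_\varkappa,\qquad
M_{a,k}=\begin{pmatrix}
a_0&a_1&\cdots&a_{d-1}\\
a_{d-1}&a_0&\cdots&a_{d-2}\\
\vdots&\vdots&&\vdots\\
a_{d-k+1}&a_{d-k+2}&\cdots&a_{d-k}
\end{pmatrix}\in\RR^{k\times d}.
$$
Here the generator $a$ has i.i.d.\ entries, and $D_\varkappa$ is the diagonal matrix of an independent uniform vector $\varkappa\in\{-1,1\}^d$. Hinrichs and Vyb\'{\i}ral gave the first guarantee for this map.

\begin{theorem}[\cite{HV}]
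Let $a$ be standard Gaussian or Bernoulli, let $\epsilon\in(0,\frac12)$, and let $C\epsilon^{-2}\log^3n\le k\le d$ for a suitable absolute constant $C$. Then any $n$ given points satisfy (\ref{JL}) with probability at least $2/3$.
\end{theorem}

Vyb\'{\i}ral \cite{Vyb} replaced $\log^3n$ by $\log^2n$. Krahmer, Mendelson and Rauhut \cite[Theorem 1.2]{KMR} combined their restricted isometry estimate with a theorem of Krahmer and Ward \cite{KW} to get a bound that is better when $d$ is much smaller than $n$. For $d\le n$, the best proved bound we know of is therefore
\begin{equation}\label{best}
k=O\big(\epsilon^{-2}\log n\cdot\min\{\log n,\ (\log\log n)^2\log^2d\}\big).
\end{equation}
Zhang and Cheng \cite{ZC} generalized Vyb\'{\i}ral's concentration inequality, and their theorem is our starting point. In the other direction, Freksen and Larsen \cite{FL} showed for Bernoulli generators that $k=\Omega(\min\{\epsilon^{-2}\log^2n,\,d/n\})$ is necessary. This gives no information when $d\le n$. Sampling the rows at random, as in \cite{HPX}, leads to a different model. Table \ref{tab} collects the bounds for the model above.

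\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}\hline
work&number of rows&type\\\hline
\cite{HV}&$O(\epsilon^{-2}\log^3n)$&sufficient\\\hline
\cite{Vyb}&$O(\epsilon^{-2}\log^2n)$&sufficient\\\hline
\cite{KW,KMR}&$O(\epsilon^{-2}\log n\,(\log\log n)^2\log^2d)$&sufficient\\\hline
\cite{FL}&$\Omega(\min\{\epsilon^{-2}\log^2n,\ d/n\})$&necessary\\\hline
this paper&$(2+o(1))\log n\log d/R(\epsilon)$&both, under (\ref{regime})\\\hline
\end{tabular}
\caption{Embedding dimensions of circulant JL embeddings}\label{tab}
\end{table}

\subsection{Main results}
The main theorem of Zhang and Cheng \cite[Theorem 2]{ZC}, with $L$ in place of their $\frac\tau2\log^\delta n$, reads as follows. Let $a$ be Gaussian and fix a unit vector $x$. For all $\varkappa$ outside a set of probability $(d+k)e^{-L}$,
\begin{equation}\label{ZC}
\PP_a\big(\big|\|M_{a,k}D_\varkappa x\|_2^2-k\big|\ge\epsilon k\big)\le2\exp\Big(-\frac{k\epsilon^2}{16L}\Big).
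\end{equation}
The exceptional set depends on $x$. We condition on $a$ instead of $\varkappa$, obtain one exceptional set for all $x$, and find the best exponent. To state it, define
\begin{gather*}
I(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)=\sum_{i\ge1}\frac{m^{2i}}{2i(2i-1)},\qquad |m|\le1,\\
\omega(p)=\inf_{0<m\le1}I(m)\,(m^{-2}-p),\qquad
R(\epsilon)=\frac{\epsilon^2}2\int_0^1\frac{\omega(p)}{(1+\epsilon p)^2}\,dp .
\end{gather*}
Logarithms are natural. We have $\frac12(1-p)\le\omega(p)\le(1-p)\log2$ on $[0,1]$, and $R(\epsilon)/\epsilon^2$ is decreasing. Hence
\begin{equation}\label{Rbounds}
\epsilon^2/11\le R(\epsilon)\le\epsilon^2/5,\qquad 0<\epsilon\le\tfrac12 .
\end{equation}
Numerical integration, which the proofs do not use, gives $\lim_{\epsilon\to0}2\epsilon^2/R(\epsilon)\approx12.66$.

\begin{theorem}[Main result]\label{main}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $2\le k\le d$, $\epsilon\in(0,\frac12)$, $L\ge\log d$ and $a\sim N(0,I_d)$. With probability at least $1-de^{-L}$ over $a$, every unit vector $x\in\RR^d$ satisfies
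\begin{equation}\label{tail}
\PP_\varkappa\big(\big|\|M_{a,k}D_\varkappa x\|_2^2-k\big|\ge\epsilon k\big)\le C_\gamma\exp\Big(-\frac{(1-\gamma)\,kR(\epsilon)}{L+C_\gamma\log^4k}\Big).
\end{equation}
\end{theorem}

\begin{remark}
By (\ref{Rbounds}), the exponent in (\ref{tail}) exceeds that in (\ref{ZC}) once $\gamma$ is small and $L$ is a large multiple of $\log^4k$. The uniformity in $x$ is a separate gain. A union bound over the exceptional sets in (\ref{ZC}) for all pairs of $n$ points needs $L$ of order $\log n$, which returns $k=O(\epsilon^{-2}\log^2n)$. In particular, for $\delta<1$ that union bound does not give the estimate $k=O(\epsilon^{-2}\log^{1+\delta}n)$ stated in \cite[Corollary 1]{ZC}. In Theorem \ref{main}, $L$ can stay close to $\log d$ however many points there are.
\end{remark}

Apply Theorem \ref{main} with $\gamma/10$ in place of $\gamma$ and $L=(1+\gamma/10)\log d$. Summing over pairs of points and renaming the constant gives the next statement.

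\begin{corollary}\label{cor}
Let $a\sim N(0,I_d)$, $\gamma\in(0,1)$, $\epsilon\in(0,\frac12)$ and $2\le k\le d$. If
$$k\ge(2+\gamma)\,\frac{\log n\,(\log d+C_\gamma\log^4k)}{R(\epsilon)},$$
then any $n$ given points satisfy (\ref{JL}) with probability at least $1-d^{-\gamma/10}-C_\gamma n^{-\gamma/10}$.
\end{corollary}

This bound is exact, including its leading constant.

\begin{theorem}[Sharp threshold]\label{sharp}
Let $a\sim N(0,I_d)$ and fix $\gamma\in(0,1)$. Let $n\to\infty$, with $d$ and $\epsilon\in(0,\frac12)$ depending on $n$ so that
\begin{equation}\label{regime}
\log^4(\epsilon^{-1}\log n)=o(\log d),\qquad \log d=o(\log n).
\end{equation}
Put $k_*=2\log n\log d/R(\epsilon)$.
\begin{itemize}
\item[(i)] If $(1+\gamma)k_*\le k\le d$, then any $n$ given points satisfy (\ref{JL}) with probability $1-o(1)$.
\item[(ii)] If $k\le(1-\gamma)k_*$, then there are $n$ points that satisfy (\ref{JL}) with probability $o(1)$.
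\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) shows that for no $\epsilon$ can $R(\epsilon)$ be replaced by a larger number in Theorem \ref{main}. Throughout the range (\ref{regime}), $k_*$ is smaller than (\ref{best}) by a factor tending to infinity. We do not determine the threshold outside this range.
\end{remark}

\subsection{Extension}
Call $X$ subgaussian with constant $\eta$ if $\E e^{tX}\le e^{\eta t^2}$ for all real $t$. Unit variance forces $\eta\ge\frac12$, and Gaussian and Bernoulli variables have $\eta=\frac12$.

\begin{theorem}\label{sub}
Let the $a_l$ be i.i.d.\ with a fixed law that has variance one and is subgaussian with constant $\eta$. Then Theorem \ref{main} and Corollary \ref{cor} hold with $R(\epsilon/(2\eta))$ in place of $R(\epsilon)$, and Theorem \ref{sharp}(ii) holds unchanged. In particular, all of Theorem \ref{sharp} holds for Bernoulli generators.
\end{theorem}

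\begin{remark}
The subgaussian estimate in \cite[Theorem 3]{ZC} has an exponent of order $k\epsilon^2/L^2$ and requires $\eta\le\frac12$. For $L\ge\log^4k$, Theorem \ref{sub} has an exponent of order $k\epsilon^2/L$ for every fixed $\eta$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec2}
The proof has three steps. The first collects estimates for fixed vectors. The second bounds the distortion of $x\circ m$, uniformly over $x$ and over all mean vectors $m$ that the signs can acquire at a given entropy cost. This is where $R(\epsilon)$ arises. The third shows that biasing the signs is, to leading order, the cheapest way to distort a vector.

Several ingredients come from earlier work. Conditioning on the matrix first is the approach of \cite{KW}. The matrix $Y$ below is from \cite{Vyb}, and matrix concentration was applied to it in \cite{ZC}. Maurey's empirical method and the self-bounding of chaining errors are used as in \cite{KMR}. The level-by-level union bound is modelled on the generalized random energy model \cite{Der}. The low-rank and net arguments in Step 3 are familiar from mean-field approximation \cite{BM,Aug}.

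Throughout, $C$ is an absolute constant that may change from line to line, $\circ$ is the coordinatewise product, and $\|A\|$ is the spectral norm. Until the last paragraph of this section we use only that the $a_l$ are independent and
\begin{equation}\label{mgf}
\E e^{ta_l}\le e^{t^2/2},\qquad t\in\RR .
\end{equation}

\medskip\noindent\textbf{Step 1: Estimates for fixed vectors.}
We quote the Hanson-Wright inequality \cite{RV} and a consequence of Tropp's bound for matrix series \cite{Tro}.

\begin{lemma}\label{known}
(a) If $a$ has independent entries satisfying (\ref{mgf}), then for any square matrix $A$ and $u>0$,
$$\PP\big(|a^TAa-\E a^TAa|>C(\sqrt u\|A\|_F+u\|A\|)\big)\le2e^{-u}.$$
(b) If $B_i$ are fixed $d_1\times d_2$ matrices and $\sigma_i$ are independent uniform signs, then
$$\E\Big\|\sum_i\sigma_iB_i\Big\|\le C\Big(\log(d_1+d_2)\sum_i\|B_i\|^2\Big)^{1/2}.$$
\end{lemma}

Write $M=M_{a,k}$, with columns $M_l$, $l\in\mathbb Z_d$. For $L\le k$, part (a) shows that with probability at least $1-2de^{-L}$,
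\begin{equation}\label{cols}
\max_l\big|\|M_l\|_2^2-\E\|M_l\|_2^2\big|\le C\sqrt{kL}.
\end{equation}
Let $G$ be $M^TM$ with its diagonal set to zero. Put
$$Q(u,v)=u^TGv,\qquad Q(z)=Q(z,z)=\|Mz\|_2^2-\sum_lz_l^2\|M_l\|_2^2 .$$
The $k\times d$ matrix $Y(z)=(z_{i+l})_{i,l}$ satisfies $Mz=Y(z)a$, and $Q(u,v)$ is the off-diagonal part of the quadratic form $a^TY(u)^TY(v)a$. With $\|z\|_*=\|Y(z)\|$ we have
$$\|z\|_2\le\|z\|_*\le\|z\|_1,\qquad\|Y(z)\|_F^2=k\|z\|_2^2 .$$
Call two subsets of $\mathbb Z_d$ \emph{separated} if their cyclic distance is at least $k$. The columns of $M$ indexed by separated sets use disjoint entries of $a$. If $z,z'$ have separated supports, then $Y(z)Y(z')^T=0$, so
\begin{equation}\label{sep}
\|z\|_*^2\le\|z+z'\|_*^2\le\|z\|_*^2+\|z'\|_*^2 .
\end{equation}

\begin{lemma}\label{laplace}
Let $\varphi(u)=-\frac12\log(1-2u)-u$.

(a) If $\|y\|_*\le\ell$, $w\in\RR^k$ and $|t'|\le t<1/(2\ell^2)$, then
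$$\log\E\exp\big(t'[2\langle w,My\rangle+Q(y)]\big)\le\frac{2t^2\ell^2}{1-2t\ell^2}\|w\|_2^2+\frac{k\|y\|_2^2}{\ell^2}\varphi(t\ell^2).$$

(b) For all $u,v\in\RR^d$ and $t\in\RR$,
$$\E\exp\Big(tQ(u,v)-2t^2\|u\|_*^2\Big[Q(v)+2\sum_lv_l^2\|M_l\|_2^2\Big]\Big)\le1 .$$
\end{lemma}

\begin{proof}
(a) The exponent is affine in each $a_l$. By (\ref{mgf}), replacing the $a_l$ one at a time by standard Gaussians does not decrease the expectation. Let $A$ be $Y(y)^TY(y)$ minus its diagonal. It is a difference of two positive semidefinite matrices of norm at most $\ell^2$, so its eigenvalues satisfy $|\alpha_i|\le\ell^2$. Also $\sum\alpha_i=0$ and $\sum\alpha_i^2\le\ell^2k\|y\|_2^2$. For Gaussian $a$ the logarithm of the expectation equals
$$2t'^2\,w^TY(y)(I_d-2t'A)^{-1}Y(y)^Tw+\sum_i\varphi(t'\alpha_i).$$
The power series of $\varphi$ starts at degree two and has positive coefficients. Thus $\varphi(t'\alpha_i)\le\alpha_i^2\ell^{-4}\varphi(t\ell^2)$, and the claim follows.

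(b) For $\Delta\subset\mathbb Z_d$, let $a_\Delta$ be $a$ with the entries outside $\Delta$ set to zero. Conditioning on $a_{\Delta^c}$ and using (\ref{mgf}) gives
$$\E\exp\big(4t\langle Y(u)a_\Delta,Y(v)a_{\Delta^c}\rangle-8t^2\|u\|_*^2\|Y(v)a_{\Delta^c}\|_2^2\big)\le1 .$$
The average of this exponent over all $\Delta$ is the exponent in (b). Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{net}
Let $|U|\le k^4$ and $0<u\le\ell$. Any set $\mathcal S$ of vectors supported in $U$ with $\ell_1$-norm at most $\ell$ contains a $u$-net for $\|\cdot\|_*$ of size at most $\exp(C\ell^2u^{-2}\log^2k)$.
\end{lemma}

\begin{proof}
Each $z\in\mathcal S$ is the mean of a random vector with values in $\{0\}\cup\{\pm\ell e_l:l\in U\}$. Let $\bar z$ be the average of $N$ independent copies. Only $k^5$ columns of the matrices $Y(\cdot)$ can be nonzero, so symmetrization and Lemma \ref{known}(b) give $\E\|z-\bar z\|_*\le C\ell\sqrt{(\log k)/N}$. This is at most $u/2$ for some $N\le C\ell^2u^{-2}\log k$. Hence $(2k^4+1)^N$ balls of radius $u/2$ cover $\mathcal S$. Choose a point of $\mathcal S$ in each ball that meets it.
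\end{proof}

\medskip\noindent\textbf{Step 2: A uniform bound for biased signs.}
Let
$$\cK_s=\Big\{m\in[-1,1]^d:\sum_lI(m_l)\le s\Big\}.$$
This is a symmetric convex body, and $\|m\|_2^2\le2s$ on it.

\begin{lemma}\label{key}
For each $\gamma\in(0,1)$ there is $K_\gamma$ with the following property. Suppose that $s\ge1$, $\epsilon\in(0,\frac12)$, $L\ge\log d$, $K_\gamma\log^4k\le L\le k/K_\gamma$ and $sL\le kR(\epsilon)$. Then, with probability at least $1-3de^{-L}$,
$$|Q(x\circ m)|\le(1+\gamma)\epsilon k\qquad\text{whenever }\|x\|_2\le1\text{ and }m\in\cK_s .$$
\end{lemma}

\begin{proof}
It suffices to obtain $1+C\gamma$ in place of $1+\gamma$ for small $\gamma$. The hypotheses give $s\le k/20$ and $\epsilon k\ge\sqrt k$, and they allow us to assume that $k$ is large in terms of $\gamma$. On the event (\ref{cols}) we have $\|M_l\|_2^2\le(1+\gamma)k$ for all $l$.

\smallskip\emph{Reduction to sparse vectors.}
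Let $\cZ$ consist of the vectors $x\circ m$ with $\|x\|_2\le1$ and $m\in\cK_{(1+\gamma)s}$ that have at most $k^3$ nonzero entries. This set is closed under setting coordinates to zero, and its elements satisfy $\|z\|_2\le1$ and $\|z\|_1\le2\sqrt s$. Put $Z=\sup_{z\in\cZ}|Q(z)|<\infty$.

Given $\|x\|_2\le1$ and $m\in\cK_s$, let $S=\{l:0<|m_l|\le1/k\}$. Consider the weights $0\le t_l\le(km_l)^{-2}$, $l\in S$, for which
$$\sum_{l\in S}t_lx_lm_lM_l,\qquad\sum_{l\in S}t_lx_l^2,\qquad\sum_{l\in S}t_lm_l^2$$
take the same values as for $t\equiv1$. They form a nonempty polytope. At a vertex, at most $k+2$ weights lie strictly between their bounds. Take a vertex and multiply both $x_l$ and $m_l$ by $\sqrt{t_l}$ for $l\in S$.

This preserves $M(x\circ m)$, $\|x\|_2$ and $\|m\|_2$. The new $m$ has at most $k+2+2sk^2\le k^3$ nonzero entries. Since $u^2/2\le I(u)\le(1+u^2)u^2/2$, it lies in $\cK_{(1+\gamma)s}$. On (\ref{cols}), the value $Q(x\circ m)$ changes by at most $2/k$. It therefore suffices to prove $Z\le(1+C\gamma)\epsilon k$.

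\smallskip\emph{Levels.}
Fix a representation $z=x\circ m$ for each $z\in\cZ$. Fill in the gaps between cyclically consecutive points of its support that are at distance less than $k$. This gives at most $k^3$ pairwise separated arcs, of total size at most $k^4$. Give an arc $A$ the weight $I_A=\sum_{l\in A}I(m_l)$.

Let $\tau_j=2s(1+\gamma)^{1-j}$, and let $J\le C\gamma^{-1}\log k$ be the first index with $\tau_J\le k^{-8}$. The level of $A$ is the largest $j\le J$ with $I_A\le\tau_j$. Let $r_j$ be the number of arcs of level $j$, let $U_j$ be their union, and put $N_j=r_1+\dots+r_j$. An arc of level $j<J$ has $\tau_j\le(1+\gamma)I_A$, so
\begin{equation}\label{budget}
\sum_j\tau_jr_j\le(1+4\gamma)s,\qquad\tau_jN_j\le Cs,\qquad\sum_j\tau_jN_j\le Cs/\gamma .
\end{equation}
Let $h_j$ and $v_j$ be the least positive multiples of $1/k$ such that
$$h_j\ge\sum_{l\in U_j,\ m_l\ne0}\frac{x_l^2m_l^2}{I(m_l)},\qquad v_j\ge\sum_{l\in U_j}x_l^2m_l^2 .$$
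Bound the $\ell_1$-norm of $z$ on each arc by the Cauchy-Schwarz inequality with weights $I(m_l)$, and then use (\ref{sep}). This gives
\begin{equation}\label{norms}
\big\|z|_{U_j}\big\|_*^2\le\tau_jh_j,\qquad\big\|z|_{U_j}\big\|_2^2\le v_j .
\end{equation}
By the definition of $\omega$, we have $\omega(p)m_l^2/I(m_l)+pm_l^2\le1$. Therefore
\begin{equation}\label{polar}
\sum_j\max_{0\le p\le1}\big(\omega(p)h_j+pv_j\big)\le1+2J/k\le1+\gamma .
\end{equation}
Call $(r_j,h_j,v_j)_{j\le J}$ the \emph{profile} of $z$. There are at most $k^{CJ}$ profiles.

\smallskip\emph{Nets.}
Put $\rho^2=\gamma^3/J$. For each profile and each choice of $U_1,\dots,U_j$, consider the restrictions to $U_1\cup\dots\cup U_j$ of all $z\in\cZ$ having these data. Fix a $\rho\sqrt{\tau_j}$-net inside this set by Lemma \ref{net}. For $z\in\cZ$, let $y_j$ be a net point approximating its restriction, and let $y_0=0$.

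Write $y_j=y_j'+y_j''$ with $y_j''=y_j|_{U_j}$. Since $y_j$ is itself such a restriction, it obeys (\ref{norms}) at levels $1,\dots,j$. By (\ref{sep}),
\begin{equation}\label{close}
\|y_j'-y_{j-1}\|_*\le3\rho\sqrt{\tau_j}.
\end{equation}
A \emph{history} of length $j$ consists of the profile, the sets $U_1,\dots,U_j$ and the vectors $y_1,\dots,y_j$ of some $z\in\cZ$. Histories do not depend on $a$. For a given profile, the logarithm of their number is at most
$$N_j\log(dk^4)+\sum_{i\le j}\frac{Cs\log^2k}{\rho^2\tau_i}\le N_j\log d+\frac{Cs\log^3k}{\gamma^5\tau_j}.$$
Set $B_j=N_jL+\Gamma s/\tau_j$, where $\Gamma$ is a large absolute multiple of $\gamma^{-5}\log^3k$. Since $s/\tau_j\ge\frac12$ and $de^{-L}\le1$,
\begin{equation}\label{union}
\sum e^{-B_j}\le\tfrac16de^{-L},
\end{equation}
where the sum runs over all lengths $j$ and all histories with $N_j\ge1$. For histories with $N_j=0$ all the vectors vanish, and the inequalities we need below are trivial. We take $K_\gamma$ so large that $J\Gamma\le\gamma L$.

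\smallskip\emph{Passing from one net to the next.}
Apply Lemma \ref{laplace}(b) with $u=y_j'-y_{j-1}$, with $v\in\{y_j',y_{j-1}\}\subset\cZ$, and with $t=\pm\epsilon/(\gamma^2\tau_j)$. By Markov's inequality and (\ref{union}), outside an event of probability $\frac46de^{-L}$ each of these four exponents is at most $B_j$, for every history. If (\ref{cols}) also holds, then (\ref{close}) gives
$$|Q(u,v)|\le\gamma^2\tau_jB_j/\epsilon+18\gamma\epsilon(Z+4k)/J .$$
Now $Q(y_j')-Q(y_{j-1})=Q(u,y_j')+Q(u,y_{j-1})$. Using (\ref{budget}) and $sL\le\epsilon^2k$, we obtain
\begin{equation}\label{switch}
\sum_j|Q(y_j')-Q(y_{j-1})|\le C\gamma\epsilon(k+Z).
\end{equation}
Moreover $\|z-y_J\|_1\le k^2\|z-y_J\|_*\le k^{-2}$, and the entries of $G$ are at most $2k$ in absolute value. Hence
\begin{equation}\label{last}
|Q(z)-Q(y_J)|\le8\sqrt s/k\le1 .
\end{equation}

\smallskip\emph{The main term.}
Given a profile, define for $0\le j\le J$
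$$H_j=\sum_{i>j}h_i,\qquad\lambda=\frac{\epsilon}{2(1+\epsilon)H_0},\qquad\lambda_j=\frac\lambda{1-2\lambda H_j}.$$
Then $\lambda_J=\lambda$, $\lambda_0=(1+\epsilon)\lambda$ and $\lambda_{j-1}=\lambda_j/(1-2\lambda_jh_j)$. For a sign $\sigma$, put $\theta_j=\sigma\lambda+\lambda_j-\lambda$, so that $|\theta_j|\le\lambda_j$. Define
$$\xi_j=\theta_j\big(Q(y_j)-Q(y_j')\big)-(\lambda_{j-1}-\lambda_j)\|My_j'\|_2^2-\frac{kv_j}{h_j}\varphi(\lambda_jh_j).$$
We have $Q(y_j)-Q(y_j')=2\langle My_j',My_j''\rangle+Q(y_j'')$. Fix a history and condition on the columns indexed by $U_1\cup\dots\cup U_{j-1}$. They determine $\xi_1,\dots,\xi_{j-1}$ and $My_j'$, and they are independent of the columns indexed by $U_j$. Lemma \ref{laplace}(a), with $t'=\theta_j/\tau_j$, $t=\lambda_j/\tau_j$ and $\ell^2=\tau_jh_j$, shows that $e^{\xi_j/\tau_j}$ has conditional mean at most one.

By Markov's inequality and (\ref{union}), outside an event of probability $\frac26de^{-L}$ we therefore have $\sum_{i\le j}\xi_i/\tau_i\le B_j$ for all histories and both signs. Multiply these inequalities by $\tau_j-\tau_{j+1}$, with the convention $\tau_{J+1}=0$, and add them. For every $z\in\cZ$ this gives
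\begin{equation}\label{abel}
\sum_j\xi_j\le L\sum_j\tau_jr_j+J\Gamma s\le(1+5\gamma)kR(\epsilon).
\end{equation}
On (\ref{cols}) we have $\|My_j'\|_2^2\le Q(y_j')+(1+\gamma)k\sum_{i<j}v_i$. Also $\theta_j+\lambda_{j-1}-\lambda_j=\theta_{j-1}$. So the sum telescopes up to the errors in (\ref{switch}):
\begin{equation}\label{tele}
\sum_j\xi_j\ge\sigma\lambda Q(y_J)-(1+\gamma)k\Psi-C\gamma\lambda\epsilon(k+Z),\qquad
\Psi=\sum_jv_j\Big(\lambda_j-\lambda+\frac{\varphi(\lambda_jh_j)}{h_j}\Big)\ge0 .
\end{equation}
Define $p:[0,H_0]\to[0,1]$ by $1+\epsilon p(u)=(1-2\lambda u)^{-1}$. This is a bijection, and $\lambda\epsilon\,du=\frac{\epsilon^2}{2}(1+\epsilon p)^{-2}dp$. Direct integration and this change of variable give
$$\Psi=\lambda\epsilon\sum_j\frac{v_j}{h_j}\int_{H_j}^{H_{j-1}}p(u)\,du,\qquad
R(\epsilon)=\lambda\epsilon\int_0^{H_0}\omega(p(u))\,du .$$
As $H_{j-1}-H_j=h_j$, inequality (\ref{polar}) yields $\Psi+R(\epsilon)\le(1+\gamma)\lambda\epsilon$. Combine this with (\ref{last}), (\ref{abel}) and (\ref{tele}), and take the supremum over $z$ and $\sigma$. The result is
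$$Z\le(1+C\gamma)\epsilon k+C\gamma\epsilon Z .$$
For small $\gamma$ the last term can be absorbed on the left. The excluded events have total probability at most $3de^{-L}$.
\end{proof}

\medskip\noindent\textbf{Step 3: Concentration over the signs.}
We return to the parameters of Theorem \ref{main}. Let $\theta$ be a small absolute multiple of $\gamma$, and put
$$\bar L=L+C_\gamma\log^4k,\qquad\epsilon'=(1-\gamma/4)\epsilon,\qquad s=\frac{kR(\epsilon')}{\bar L}\ge\Big(1-\frac\gamma2\Big)\frac{kR(\epsilon)}{\bar L},\qquad\mu=\sqrt{\bar L/k}\le\frac{\epsilon'}{\sqrt s}.$$
We may assume that $s$ exceeds any given constant $s_0(\gamma)$, because otherwise (\ref{tail}) is trivial for $C_\gamma\ge e^{s_0}$.

Let $t=\lceil400\theta^{-4}\rceil$. Apply Lemma \ref{key} twice, with $\theta$ and $\bar L$ in place of $\gamma$ and $L$. Use first the pair $(s,\epsilon')$ and then the pair $(2t,\sqrt{22t}\,\mu)$, which is admissible by (\ref{Rbounds}). With probability at least $1-8de^{-\bar L}\ge1-de^{-L}$, we obtain (\ref{cols}) with $\bar L$ and the following two properties:
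\begin{itemize}
\item[(P1)] $|Q(x\circ m)|\le(1+\theta)\epsilon'k$ for all unit $x$ and all $m\in\cK_s$;
\item[(P2)] every principal submatrix of $G$ of order at most $2t$ has norm at most $10\sqrt t\,\mu k$.
\end{itemize}
Fix such an $a$ and any unit vector $x$. Let $X=(x_lG_{ll'}x_{l'}/k)_{l,l'}$, so that $Q(D_\varkappa x)=k\,\varkappa^TX\varkappa$.

We first show that $X$ is close to a matrix of low rank. By (P2), the entries of $G$ are at most $10\sqrt t\,\mu k$ in absolute value. Also, neither $G$ nor $-G$ has a $t\times t$ submatrix whose entries all exceed $\frac12\theta^2\mu k$. For an integer $N$, call $l$ light if $x_l^2\le1/N$. Let $\beta_\pm$ be the sum of $x_l^2x_{l'}^2$ over the light pairs with $\pm G_{ll'}>\frac12\theta^2\mu k$.

Draw $t$ row indices and $t$ column indices independently from the distribution $(x_l^2)_l$. By two applications of Jensen's inequality, all $t^2$ pairs are counted in $\beta_+$ with probability at least $\beta_+^{t^2}$, and likewise for $\beta_-$. Either event forces a light index to be drawn twice. Hence $\beta_\pm^{t^2}\le2t^2/N$. Choose $N=N(\theta)$ so that $\beta_\pm\le\theta^4/(400t)$, and let $X_1$ be the part of $X$ on light rows and columns. Then
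$$\|X_1\|_F\le\theta^2\mu\le\theta^2\epsilon'/\sqrt s,\qquad\operatorname{tr}X_1=0,\qquad\operatorname{rank}(X-X_1)\le2N\le\theta^2s .$$
At most $\theta^2s$ eigenvalues of $X_1$ exceed $\theta\epsilon'/s$ in absolute value, and their absolute values sum to at most $\theta^3\epsilon'$. Removing them from $X_1$, we get a decomposition $X=X'+X''$ into symmetric matrices with
$$\operatorname{rank}X'\le2\theta^2s,\qquad\|X''\|\le\theta\epsilon'/s,\qquad\|X''\|_F\le\theta^2\epsilon'/\sqrt s,\qquad|\operatorname{tr}X''|\le\theta^3\epsilon' .$$
By Lemma \ref{known}(a), $|\varkappa^TX''\varkappa|\le C\theta\epsilon'$ except with probability $2e^{-s}$.

To treat $X'$, consider the norm $\|v\|_\cK=\max_{m\in\cK_s}\langle m,v\rangle$. For each $v$,
\begin{equation}\label{half}
\PP\big(\langle\varkappa,v\rangle>\|v\|_\cK\big)\le e^{-s}.
\end{equation}
Indeed, suppose that this event had larger probability, and let $m$ be the mean of $\varkappa$ conditioned on it. Subadditivity of entropy would give $m\in\cK_s$, contradicting $\langle m,v\rangle>\|v\|_\cK$.

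Let $V$ be the range of $X'$. Its unit sphere for $\|\cdot\|_\cK$ has a $\theta$-net of size at most $(3/\theta)^{2\theta^2s}\le e^{C\theta s}$. Apply (\ref{half}) to this net. Except with probability $e^{-(1-C\theta)s}$, we get $(1-\theta)\langle\varkappa,v\rangle\le\|v\|_\cK$ for all $v\in V$. By the separation theorem, $(1-\theta)\varkappa$ then has the same orthogonal projection onto $V$ as some $m\in\cK_s$. So (P1) gives
$$(1-\theta)^2|\varkappa^TX'\varkappa|=|m^TX'm|\le|m^TXm|+2s\|X''\|\le(1+3\theta)\epsilon' .$$
Altogether,
\begin{equation}\label{offdiag}
\PP_\varkappa\big(|Q(D_\varkappa x)|>(1+C\theta)\epsilon'k\big)\le3e^{-(1-C\theta)s}.
\end{equation}

Finally, $\E\|M_l\|_2^2=k$, so (\ref{cols}) gives $|\sum_lx_l^2\|M_l\|_2^2-k|\le C\mu k\le\theta\epsilon'k$. If $\theta/\gamma$ is small enough, this and (\ref{offdiag}) imply (\ref{tail}). \qed

\section{Proof of Theorem \ref{sharp}}\label{sec3}
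Under (\ref{regime}) we have $\log^4k_*=o(\log d)$. The function $k/(\log d+C_\gamma\log^4k)$ increases for $k\ge e^4$, so part (i) follows from Corollary \ref{cor}.

For part (ii) we use only that the $a_l$ are i.i.d.\ with a fixed subgaussian law of variance one. Freksen and Larsen \cite{FL} place a single interval at many separated positions. We use intervals of many different lengths and place each so that its image correlates with the image of the longer ones. The parameters are chosen to make the estimates of Step 2 nearly tight.

We first dispose of small $k$. Larsen and Nelson \cite[Theorem 2]{LN} proved that, for $(\log_2n)^{0.5001}/\sqrt{\min\{n,d\}}<\epsilon<1$, there are $n$ points in $\RR^d$ such that any map satisfying (\ref{JL}) has $k=\Omega(\epsilon^{-2}\log(\epsilon^2n))$. This applies under (\ref{regime}), so we may assume $k\ge c\epsilon^{-2}\log n$ for an absolute $c>0$. Put
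$$L=\log d,\qquad S=\frac{\epsilon^2k}L,\qquad\beta=\sqrt{1+\gamma/4},\qquad L'=\frac{\beta^2L}{1+\gamma/2}<L .$$
Then $S\to\infty$, $S=O(\log n)$, $S=o(k)$, $L=o(k)$ and $k=d^{o(1)}$.

Both positions and signs will be chosen by the following form of the classical change-of-measure argument.

\begin{lemma}\label{select}
Let $\nu\ll\pi$ be probability measures and let $F$ be a set with $\nu^{\otimes r}(F)\ge p>0$. Suppose that $\nu(\log\frac{d\nu}{d\pi}>K)\le p/(4r)$. Draw $r$ independent pools, each of $N$ independent samples from $\pi$. With probability at least $1-r\exp(-Npe^{-K}/(4r))$, one can pick one sample from each pool so that the resulting tuple lies in $F$.
\end{lemma}

\begin{proof}
Pick the samples in order. After $i$ picks, require the section of $F$ at those picks to have $\nu^{\otimes(r-i)}$-measure at least $p(1-\frac i{2r})$. By Fubini's theorem, the admissible values for the next pick have $\nu$-measure at least $p/(2r)$. Their $\pi$-measure is then at least $pe^{-K}/(4r)$, so the next pool misses them with probability at most $\exp(-Npe^{-K}/(4r))$. After $r$ successful picks the section has positive measure, which means that the tuple lies in $F$.
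\end{proof}

\medskip\noindent\textbf{Part A: Choice of parameters.}
Let $J$ be a large integer. In this part the implied constants are absolute. Put $g(p)=(1+\epsilon p)^{-2}$, $p_j=1-j/J$, $g_j=g(p_j)$ and $\omega_j=\omega(p_j)$. For $1\le j\le J$, fix $m_j\in(0,1)$, independent of $\epsilon$, with
$$\omega_j\le I(m_j)(m_j^{-2}-p_j)\le\omega_j+J^{-2}.$$
Define
$$v_j=\frac{g_jI(m_j)}J,\qquad c_j=\frac{v_j}{m_j^2},\qquad W_j=g_j\omega_j,\qquad u_j=\frac{2\epsilon g_j^{3/2}\omega_j}J,\qquad s_j=\Big(1+\frac\gamma2\Big)\frac{SW_j}{2J},$$
and
$$X_0=0,\qquad X_j=X_{j-1}+v_j+\beta u_j\sqrt{X_{j-1}/W_j}.$$
We claim that, for $J$ large in terms of $\gamma$,
\begin{equation}\label{params}
X_J-\sum_jv_j\ge\frac{1+\beta}2\,\epsilon\sum_jc_j,\qquad\sum_jc_j\asymp1,\qquad\sum_js_j\le\Big(2-\frac\gamma2\Big)\log n .
\end{equation}

The function $\omega$ is Lipschitz with constant $\log2$, and $\omega(1)=0$. Comparing a Riemann sum with its integral gives $\sum s_j=(1+\frac\gamma2)(1+O(1/J))kR(\epsilon)/L$. Since $k\le(1-\gamma)k_*$, the third assertion follows.

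Testing the infima that define $\omega_{j-1}$ and $\omega_{j+1}$ at $m_j$ gives
$$\omega_{j+1}-\omega_j-J^{-2}\le I(m_j)/J\le\omega_j-\omega_{j-1}+J^{-2},$$
where the left inequality is for $j<J$. Hence $\sum_{i\le j}I(m_i)/J=\omega_j+O(1/J)$. For $F(p)=g(p)$ and for $F(p)=pg(p)$, summation by parts then yields
$$\frac1J\sum_{i\le j}F(p_i)I(m_i)=F(p_j)\omega_j+\int_{p_j}^1F'\omega\,dp+O(1/J).$$
We have $g'=-2\epsilon g^{3/2}$, $g+(pg)'=2g^{3/2}$ and $c_j=g_j(\omega_j+p_jI(m_j))/J+O(J^{-3})$. Therefore
$$\sum_{i\le j}(v_i+u_i)=W_j+O(1/J),\qquad\sum_jc_j=2\int_0^1g^{3/2}\omega\,dp+O(1/J)=\frac1\epsilon\sum_ju_j+O(1/J).$$
In particular $\sum c_j\asymp1$.

Let $\Delta_j=\max\{W_j-X_{j-1},0\}$. Then
$$u_j\sqrt{X_{j-1}/W_j}\ge u_j(1-\Delta_j/W_j)\ge u_j-2\epsilon\Delta_j/J .$$
The recursion now gives $\Delta_j\le O(1/J)+\frac1J\sum_{i<j}\Delta_i$, so $\Delta_j=O(1/J)$ by the discrete Gronwall inequality. Thus $X_J-\sum v_j\ge\beta\epsilon(\sum c_j-O(1/J))$, which proves (\ref{params}).

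From now on $J$ is fixed. Implied constants may depend on $\gamma$ and on the law of $a_0$.

\medskip\noindent\textbf{Part B: Choice of positions.}
Choose integers $q\to\infty$ with $q^J\le\log\min\{S,L,(\log n)/L\}$. Set
$$r_j=2q^j,\qquad r=\sum_jr_j,\qquad b_j=\Big\lfloor\frac{s_j}{r_jI(m_j)}\Big\rfloor .$$
Then $b_j\to\infty$, $b_{j+1}=o(b_j)$ and $r_jb_j=O(S)$.

A \emph{placement} is a family of disjoint intervals in $\mathbb Z_d$, with $r_j$ intervals of length $b_j$ for each stage $j=1,\dots,J$. Given a placement, let $x$ equal $\sqrt{c_j/(r_jb_j)}$ on the intervals of stage $j$ and vanish off the intervals. Let $z^j$ equal $m_jx$ on the intervals of stage $j$ and vanish elsewhere, and put $z=\sum_jz^j$. By the definitions,
\begin{equation}\label{sizes}
\|x\|_2^2=\sum_jc_j,\qquad\|z^j\|_2^2=v_j,\qquad2\sqrt{2L'}\,\|z^j\|_1=(1+o(1))\beta u_j\sqrt{k/W_j}=O(\epsilon\sqrt k).
\end{equation}

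\begin{lemma}\label{place}
With probability $1-o(1)$, some placement satisfies $\|Mz\|_2^2\ge kX_J-o(\epsilon k)$.
\end{lemma}

\begin{proof}
For an interval $A$ of length $b\le k$, write $M1_A=T_b\alpha$. Here $\alpha\in\RR^{k+b-1}$ lists the entries of $a$ involved, and the rows of $T_b$ are the indicators of the $k$ windows of length $b$. The row and column sums of $T_b$ are at most $b$. So $T_b$ and its transpose have norm at most $b$ on both $\ell_2$ and $\ell_4$. The matrix $P_b=T_bT_b^T/b^2$ has entries $(b-|i-i'|)_+/b^2$ and satisfies $0\preceq P_b\preceq I_k$. The seminorm $|w|_b=\langle w,(I_k-P_b)w\rangle^{1/2}$ obeys
$$\|w-P_bw\|_2\le|w|_b\le\|w\|_2 .$$

For each of the $r$ intervals, reserve a pool of $N=\lfloor d/(3kr)\rfloor=d^{1-o(1)}$ candidate positions, with all candidates pairwise separated. Their vectors $\alpha$ are independent. We choose positions stage by stage so that $w^j=M(z^1+\dots+z^j)$ satisfies
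\begin{equation}\label{ind}
\|w^j\|_2^2\ge kX_j-o(\epsilon k),\qquad\|w^j\|_4^4=O(k),\qquad|w^j|_{b_i}=o(\sqrt k)\quad(i>j),
\end{equation}
with deterministic error bounds. This holds for $w^0=0$. Condition on the pools of the stages before $j$, assume (\ref{ind}) for $w=w^{j-1}$, and write $b=b_j$.

\smallskip\emph{The tilted law.}
If $j=1$, put $t=0$. Otherwise $\|w\|_2^2\asymp k$, and we put
$$t=\sqrt{2L'}\,\frac{T_b^Tw}{b\|w\|_2}.$$
Then $\|t\|_2^2\le2L'$ and $\|t\|_4^4=O(L^2/k)$. Let $\delta=(L/k)^{1/4}=o(1)$, and obtain $\tilde t$ from $t$ by setting to zero the entries larger than $\delta$ in absolute value. Then $\|t-\tilde t\|_2^2\le\delta^{-2}\|t\|_4^4=o(L)$.

Let $\pi$ be the law of $\alpha$, and let $\nu$ have density proportional to $e^{\langle\tilde t,\alpha\rangle}$ with respect to $\pi$. The function $\log\E e^{ua_0}=u^2/2+O(|u|^3)$ is analytic near zero. So under $\nu$ the coordinates of $\alpha$ are independent, with means $\bar\alpha_l=(1+O(\delta))\tilde t_l$, variances $1+O(|\tilde t_l|)$ and bounded fourth moments. Also, $\log\frac{d\nu}{d\pi}$ has mean at most $(1+o(1))L'$ and variance $O(L)$ under $\nu$. With $K=(L+L')/2$, Chebyshev's inequality gives
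\begin{equation}\label{llr}
\nu\Big(\log\frac{d\nu}{d\pi}>K\Big)=O(1/L)=o(1/r_j).
\end{equation}
Suppose for the moment that the $r_j$ vectors $\alpha$ of stage $j$ are drawn independently from $\nu$. Write $Mz^j=\psi+\chi$, where $\psi$ is the mean.

\smallskip\emph{The mean.}
We have $\psi=\|z^j\|_1T_b\bar\alpha/b$, which is zero if $j=1$. For $j>1$, use (\ref{sizes}), $\|\bar\alpha-t\|_2=o(\sqrt L)$ and $\|P_bw-w\|_2=o(\sqrt k)$ to get
$$\Big\|\psi-\sqrt{2L'}\,\|z^j\|_1\frac w{\|w\|_2}\Big\|_2=o(\epsilon\sqrt k),\qquad\|\psi\|_4\le\|z^j\|_1\|\bar\alpha\|_4=O(k^{1/4}).$$
In both cases it follows that $|\psi|_{b_i}=o(\sqrt k)$ for $i>j$, and that
$$\|w+\psi\|_2^2\ge\|w\|_2^2+2\sqrt{2L'}\,\|z^j\|_1\|w\|_2-o(\epsilon k)\ge k(X_j-v_j)-o(\epsilon k).$$

\smallskip\emph{The fluctuation.}
The vector $\chi$ is the image of the centered coordinates under the matrix $T=\sqrt{v_j/(r_jb)}\,[T_b\ \cdots\ T_b]$, and $TT^T=v_jbP_b$. So the covariance of $\chi$ is at most $2v_jbP_b$, and $\|T^TT\|_F^2=O(bk)$. The moment bounds above give
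\begin{gather*}
\E\|\chi\|_2^2=kv_j+O(\|\tilde t\|_1)=kv_j+O(\sqrt{kL}),\qquad\E\|\chi\|_4^4=O(k),\\
\operatorname{Var}\|\chi\|_2^2=O(bk),\qquad\E\langle w+\psi,\chi\rangle^2=O(bk).
\end{gather*}
Here $\sqrt{kL}=\epsilon k/\sqrt S$ and $\sqrt{bk}=O(\epsilon k/\sqrt L)$, and both are $o(\epsilon k)$. For $i>j$, all but at most $2b_i$ rows of $P_{b_i}$ sum to one. Hence
$$\E|\chi|_{b_i}^2\le2v_j\operatorname{tr}\big(bP_b(I_k-P_{b_i})\big)\le2v_j\big[k-(1-b_i/b)(k-2b_i)\big]=o(k).$$

By the inequalities of Markov and Chebyshev, $w+\psi+\chi$ satisfies (\ref{ind}) with $\nu^{\otimes r_j}$-probability at least $\frac12$. Since $Ne^{-K}\ge d^{c}$ for some fixed $c>0$, Lemma \ref{select} and (\ref{llr}) show that the actual pools contain a suitable choice with probability $1-o(1)$. There are only $J$ stages, so the lemma follows.
\end{proof}

\medskip\noindent\textbf{Part C: Choice of the point set.}
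For each placement, divide the intervals of every stage into two equal families, and write $x=x'+x''$ accordingly. Take $N'=\lceil n^{1-\gamma/8}\rceil$ points $\sigma'\circ x'$ and $N'$ points $-\sigma''\circ x''$. All the vectors $\sigma',\sigma''$ are uniform sign vectors, independent of each other and of $(a,\varkappa)$. There are at most $d^r=n^{o(1)}$ placements, so for large $n$ this gives at most $n$ points. Add arbitrary points to reach $n$.

Each entry of $M^TM$ is a quadratic form in $a$ whose matrix has spectral norm at most $1$ and Frobenius norm at most $\sqrt k$. By Lemma \ref{known}(a), applied to a fixed multiple of $a$, with probability $1-o(1)$ all entries of $M^TM-kI_d$ are $O(\sqrt{kL})=O(\epsilon k/\sqrt S)$. Fix an $a$ with this property for which Lemma \ref{place} supplies a placement, and fix any $\varkappa$. By (\ref{params}) and (\ref{sizes}), this placement satisfies
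$$Q(z)\ge\Big(\frac{1+\beta}2-o(1)\Big)\epsilon k\|x\|_2^2 .$$

Let $\xi$ be a vector of independent signs on the support of $x$, with mean $m_j$ on stage $j$. Its two halves have a common law $\nu$. Since $G$ has zero diagonal, $\E Q(\xi\circ x)=Q(z)$. Since $\|x\|_1^2=O(S)$, we always have $|Q(\xi\circ x)|=O(\epsilon k\sqrt S)$. Consequently $Q(\xi\circ x)\ge\frac{3+\beta}4\epsilon k\|x\|_2^2$ with probability at least $p=c'/\sqrt S$, for some fixed $c'>0$. For large $n$, this event implies
\begin{equation}\label{bad}
\|M(\xi\circ x)\|_2^2>(1+\epsilon)k\|x\|_2^2 .
\end{equation}

Let $\pi$ be the uniform law on the signs of one half. Under $\nu$, the variable $\log\frac{d\nu}{d\pi}$ has variance $O(S)$ and mean
$$\frac12\sum_jr_jb_jI(m_j)\le\frac12\sum_js_j\le\Big(1-\frac\gamma4\Big)\log n .$$
It therefore exceeds $K=(1-\gamma/6)\log n$ with probability $O(S/\log^2n)=O(1/S)=o(p)$.

The vectors $\varkappa\circ\sigma'$ and $\varkappa\circ\sigma''$, restricted to their halves, form two independent pools of $N'$ samples from $\pi$. Also $N'pe^{-K}\ge pn^{\gamma/24}\to\infty$. By Lemma \ref{select}, with probability $1-o(1)$ some pair of them forms a sign vector $\xi$ satisfying (\ref{bad}). The corresponding points $\sigma'\circ x'$ and $-\sigma''\circ x''$ are at distance $\|x\|_2$, and $D_\varkappa$ maps their difference to $\xi\circ x$. So they violate (\ref{JL}).

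Thus (\ref{JL}) holds with probability $o(1)$ for the random point set. By averaging, the same is true for some fixed choice of the vectors $\sigma',\sigma''$. \qed

\section{Proof of Theorem \ref{sub}}
The vector $\tilde a=a/\sqrt{2\eta}$ satisfies (\ref{mgf}), and $\tilde\epsilon=\epsilon/(2\eta)$ lies in $(0,\frac12)$. Run the argument of Section \ref{sec2} with $\tilde a$ and $\tilde\epsilon$. The only change is in its last paragraph, where the squared column norms now have mean $k/(2\eta)$. We obtain the bound (\ref{tail}), with rate $R(\tilde\epsilon)$, for the event
$$\Big|\|M_{\tilde a,k}D_\varkappa x\|_2^2-\frac k{2\eta}\Big|\ge\tilde\epsilon k .$$
Multiplying by $2\eta$ turns this into the event in Theorem \ref{main}. Corollary \ref{cor} follows by the same union bound as before. The proof of Theorem \ref{sharp}(ii) in Section \ref{sec3} was given for a general subgaussian law of variance one. When $\eta=\frac12$, the upper and lower bounds agree. \qed

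\end{document}
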